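# How many classifiers are needed to predict the decision of the maximum combining rule better than chance

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ensemble of $n$ independent and identically distributed classifiers assigns a pattern to one of $r$ classes by the maximum rule. Suppose that only $m$ of them can be evaluated, and that all we know about their law is that the largest *a posteriori* probability has a continuous distribution. We ask when some combination of the $m$ outputs, possibly randomized, agrees with the complete ensemble with worst-case probability greater than $1/r$.

We prove that this is possible if $n<m+(r-1)\lfloor (m+1)^2/4\rfloor$ and impossible if $n\ge 10rm^2$. The number of classifiers needed is therefore of order $\sqrt{n/r}$. The first bound is asymptotically exact for fixed $m$ and $r\to\infty$. For $75rm\le n\le rm^2/16$, the best worst-case advantage over a blind guess is $r^{-2}\exp(-\Theta(n/(rm)))$. Rules that always follow a unanimous vote, including the maximum rule itself, need at least order $n/r$ classifiers.

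**Keywords:** combining classifiers, maximum combining rule, order statistics, minimax prediction, polynomial inequalities

## 1 Introduction

The maximum rule [6] lets the most confident member of an ensemble decide. Ferreira and Alexandre [2] considered ensembles too large to be evaluated, and proposed stopping at the first classifier whose confidence exceeds a level $p_n$. Their guarantees require $p_n$ to be an extreme quantile of the confidence distribution. That distribution depends on the pattern and is usually unknown.

We ask what can be guaranteed without it, from $m$ classifiers out of $n$. The deciding classifier is among those evaluated with probability $m/n$, and a blind guess among $r$ classes succeeds with probability $1/r$. One might thus expect to need about $n/r$ classifiers to beat the guess. We show that the correct order is $\sqrt{n/r}$, for i.i.d. outputs with continuously distributed confidence. The rule that achieves it sorts the votes by confidence and counts every second one *against* its class. Our impossibility results apply to all randomized functions of the $m$ output vectors.

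Ensemble size and early stopping have been studied mainly for the majority vote [4, 5, 8]. The maximum rule also appears as best-of-$N$ selection, where Yano, Ishibashi and Oyamada [14] stop early by fitting a Gaussian mixture. Zhang and Amini [15] use polynomial approximation to obtain minimax rates for learning a voting ensemble from many questions. Our target is instead the random decision on one pattern, and we know of no earlier determination of the number of classifiers needed to predict it.

Several of our tools have precedents:

- Alternating weights are familiar from the prediction of unseen species [3, 12], and square-root thresholds from approximate inclusion–exclusion [7].
- The reduction to ranks follows the Ramsey method of Moran, Snir and Manber [11].
- Our unfavourable distributions are built in layers, in the spirit of Beigel's lower bound for perceptrons [1].

Section 2 fixes the notation and states the questions. Section 3 reduces them to a problem about ordered votes, and section 4 answers them. Section 5 works through a numerical case, and section 6 concludes.

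## 2 Notation

Fix a pattern and integers $r\ge2$ and $1\le m\le n$. Classifier $i$ returns a probability vector $V_i$ on the classes $1,\dots,r$. Its *confidence* $Y_i$ is the largest coordinate of $V_i$, and its *vote* $Z_i$ is the first class attaining that value.

The $V_i$ are i.i.d. with law $P$. Throughout, $P$ ranges over all laws for which the distribution function $F$ of $Y_i$ is continuous. As in [2], $L_n^*$ is the a.s. unique index of the largest confidence. The decision of the ensemble is
$$D_n=Z_{L_n^*}.$$

A *rule* is a measurable map $f$ from $(V_1,\dots,V_m)$ to probability vectors, where $f_a$ is the probability of announcing class $a$. It may depend on $m$, $n$ and $r$, but not on $P$. Sequential procedures that evaluate at most $m$ classifiers are included. A rule *respects unanimity* if it announces $a$ whenever $Z_1=\dots=Z_m=a$.

The *advantage* of a rule and its best worst-case value are
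$$A(f,P)=E f_{D_n}(V_1,\dots,V_m)-\frac1r,\qquad \Delta(m,n,r)=\sup_f\inf_P A(f,P). \tag{1}$$
A uniform guess shows that $\Delta\ge0$. Announcing $D_m$ gives advantage at least $m/n-1/r$, which is positive for $n<rm$. Also $\Delta(m,m,r)=1-1/r$. We write
$$Q_m=\lfloor (m+1)^2/4\rfloor .$$

We address three questions:

- For which $n$ is $\Delta(m,n,r)$ positive?
- How large is it when $n$ is well beyond $rm$?
- Can a rule that respects unanimity beat the guess in that range?

## 3 The model

Call $T_i=1-F(Y_i)$ the *depth* of classifier $i$. Depths are uniform on $(0,1)$, and the smallest one decides. The *profile* of $P$ is
$$\mu_a(t)=P(Z_i=a\mid T_i=t).$$
For $y>1/2$, let $v(y,a)$ be the probability vector with $y$ in position $a$ and all other coordinates equal. Every measurable map $\mu$ from $(0,1)$ to probability vectors is a profile: generate $(T_i,Z_i)$ according to $\mu$ and put $V_i=v(1-T_i/2,Z_i)$.

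Let $W_j$ be the word formed by the votes of $j$ classifiers, listed by increasing depth. A *rank rule* is a rule that depends only on $W_m$. Its advantage depends only on the profile, and we write it as $A(f,\mu)$.

**Lemma 3.1** *For every rule $f$ there is a rank rule $g$ with $\inf_\mu A(g,\mu)\ge\inf_PA(f,P)$. If $f$ respects unanimity, $g$ can be chosen to respect it too.*

**Proof:** Averaging $f$ over the permutations of its arguments does not change its advantage, so assume that $f$ is symmetric. Let $I_j=(1-2^{-j},1-2^{-j-1})$ for $j\ge1$. To each choice $j_1>\dots>j_m$ associate the rank rule
$$z\mapsto Ef\big(v(U_1,z_1),\dots,v(U_m,z_m)\big),$$
where the $U_i$ are independent and uniform on $I_{j_i}$.

Rank rules form a compact subset of a finite-dimensional space. Partition it into finitely many sets of diameter at most $\eta$ in the maximum norm. By Ramsey's theorem there is an infinite set $\mathcal J$ of indices all of whose $m$-subsets give rules in the same set. Let $g_\eta$ be one of these rules.

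Given $\mu$, divide $(0,1)$ into $M$ equal cells. Assign to them, in decreasing order, $M$ intervals $I_j$ with $j\in\mathcal J$. Generate $(T_i,Z_i)$ according to $\mu$, draw $Y_i$ uniformly from the interval assigned to the cell of $T_i$, and put $V_i=v(Y_i,Z_i)$.

With probability at least $1-n^2/M$, the $T_i$ lie in distinct cells. On that event the smallest $T_i$ decides, and the conditional mean of $f$ given all the pairs $(T_i,Z_i)$ is within $\eta$ of $g_\eta(W_m)$. Hence
$$A(g_\eta,\mu)\ge\inf_PA(f,P)-\eta-n^2/M .$$
Let $M\to\infty$, and take for $g$ a limit point of $g_\eta$ as $\eta\to0$. Each step preserves unanimity. $\triangle$

For a rank rule, put $\varphi_a=f_a-1/r$ and
$$h_a(\mu)=E_\mu\varphi_a(W_m),\qquad k_a(\mu)=E_\mu\varphi_a(aW_{m-1}),$$
where $aW$ is the word $W$ preceded by the letter $a$. Note that $\sum_ah_a(\mu)=0$.

Let $T=\min_{i\le n}T_i$ and $\mu^t(u)=\mu(t+(1-t)u)$. The index $L_n^*$ is uniform and independent of $(T,D_n)$. Given these three variables, the other classifiers are i.i.d. with profile $\mu^T$, after rescaling their depths. Separating the cases $L_n^*>m$ and $L_n^*\le m$ gives
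$$A(f,\mu)=E\Big[\Big(1-\frac mn\Big)h_{D_n}(\mu^T)+\frac mn\,k_{D_n}(\mu^T)\Big]. \tag{2}$$

We shall modify profiles by adding a *layer* of very confident classifiers. For a probability vector $\nu$ and $s\ge0$, put $x=1-e^{-s}$. Let $S^\nu_s\mu$ be the profile equal to $\nu$ for $t\le x$ and to $\mu((t-x)/(1-x))$ for $t>x$. We write $S_s^a$ when $\nu$ is concentrated on $a$. The following facts are immediate.

- We have $S^\nu_sS^\nu_{s'}=S^\nu_{s+s'}$.
- Under $S_s^\nu\mu$, the depth $T$ misses the layer with probability $e^{-ns}$. Given a value of $T$ inside the layer, $D_n$ has law $\nu$ and $(S^\nu_s\mu)^T=S^\nu_{s'}\mu$ for some $s'\le s$.
- Conditioning on the number of evaluated classifiers in the layer gives
$$h_a(S^\nu_s\mu)=\sum_{j=0}^m d_j\binom mj x^j(1-x)^{m-j},\qquad d_j\ge-\frac1r, \tag{3}$$
where the $d_j$ do not depend on $x$ and $d_0=h_a(\mu)$. For the layer $S_s^a$ we also have $d_1=k_a(\mu)$.

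## 4 Theoretical results

We begin by constructing rules that beat the guess far beyond $n=rm$.

**Proposition 4.1**

*(i) If $m\le n<m+(r-1)Q_m$, then $\Delta(m,n,r)>0$.*

*(ii) If $3m\le n\le rm^2/16$, then $\Delta(m,n,r)\ge\dfrac1{9r^2}\exp\Big(-\dfrac{18n}{rm}\Big)$.*

**Proof:** We may assume $n>m$. For real weights $w_0,\dots,w_{m-1}$, not all zero, define
$$f_a(z)=\frac1r+\varepsilon\sum_{j=0}^{m-1}w_j\Big(\mathbb I_{\{z_{j+1}=a\}}-\frac1r\Big),\qquad \varepsilon=\frac1{r\sum_j|w_j|}. \tag{4}$$
These numbers are nonnegative and sum to one, so $f$ is a rank rule.

Let $B_j(u)=\binom{m-1}ju^j(1-u)^{m-1-j}$. The $(j+1)$-th smallest of $m$ depths has density $mB_j$. The $(j+1)$-th smallest of $m-1$ depths has density $(m-1-j)B_j+(j+1)B_{j+1}$. It follows that
$$\Big(1-\frac mn\Big)h_a(\mu)+\frac mnk_a(\mu)=\frac{\varepsilon m}n\Big[\Big(1-\frac1r\Big)w_0+\int_0^1\chi(u)\Big(\mu_a(u)-\frac1r\Big)du\Big],$$
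where $\chi=\sum_j\beta_jB_j$ and
$$\beta_j=(n-m+j)w_j+(m-1-j)w_{j+1},\qquad w_m=0. \tag{5}$$
If $\chi\ge0$ on $[0,1]$, then (2) gives, for every profile,
$$A(f,\mu)\ge\frac{\varepsilon m}{nr}\Big[(r-1)w_0-\int_0^1\chi\Big]. \tag{6}$$

The triangular system (5) is invertible, so we may choose $\chi$ first. Fix an integer $\ell$ with $0\le2\ell\le m-1$, and take
$$\chi(u)=(1-u)^{m-1-2\ell}q(u)^2,\qquad q(u)=\sum_{i=0}^\ell(-1)^i\binom{\ell+1}{i+1}\binom{m-1-\ell}{i}u^i(1-u)^{\ell-i}.$$
Here $q$ is a Jacobi polynomial. With $\omega(u)=u^{\ell+1}(1-u)^{m-1-\ell}$, Leibniz's formula gives
$$\frac{\omega^{(\ell)}(u)}{\ell!}=u(1-u)^{m-1-2\ell}q(u).$$
Moreover, $q(u)/u$ equals $(\ell+1)/u$ plus a polynomial of degree less than $\ell$. We integrate by parts $\ell$ times. The boundary terms are $O(u)$ at $0$ and $O(1-u)$ at $1$, so
$$\int_0^1\chi=\int_0^1\frac{q(u)}u\,\frac{\omega^{(\ell)}(u)}{\ell!}\,du=(\ell+1)\int_0^1\frac{\omega(u)}{u^{\ell+1}}\,du=\frac{\ell+1}{m-\ell}.$$

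Expanding $q^2$ yields
$$\beta_j=\frac{(-1)^j}{\binom{m-1}j}\sum_{\substack{i+i'=j\\0\le i,i'\le\ell}}\binom{\ell+1}{i+1}\binom{\ell+1}{i'+1}\binom{m-1-\ell}{i}\binom{m-1-\ell}{i'}. \tag{7}$$
By downward induction in (5), we have $(-1)^jw_j\ge0$ and
$$(n-m+j)|w_j|=|\beta_j|+(m-1-j)|w_{j+1}|. \tag{8}$$
In particular $w_0\ge(\ell+1)^2/(n-m)$, and (6) gives
$$A(f,\mu)\ge\frac{\varepsilon m}{nr}\cdot\frac{\ell+1}{m-\ell}\Big[\frac{(r-1)(\ell+1)(m-\ell)}{n-m}-1\Big]. \tag{9}$$

(i) Take $\ell=\lfloor(m-1)/2\rfloor$. Then $(\ell+1)(m-\ell)=Q_m$, so the right side of (9) is positive.

(ii) Take $\ell+1=\lceil 8n/(rm)\rceil$. Then $\ell<m/2$ and $(r-1)(\ell+1)(m-\ell)\ge2n$. Thus (9) gives $A(f,\mu)\ge\varepsilon/(nr)$, and it remains to bound $\varepsilon$.

For $i,i'\le\ell$,
$$\binom{m-1-\ell}{i}\binom{m-1-\ell}{i'}\le\binom{m-1}{i}\binom{m-1-i}{i'}\le2^{i+i'}\binom{m-1}{i+i'}.$$
Hence (7) implies
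$$\sum_j|\beta_j|\le\Big(\sum_{i=0}^\ell\binom{\ell+1}{i+1}2^i\Big)^2\le\frac{9^{\ell+1}}4 .$$
Summing (8) over $j$ gives $(n-2m)\sum_j|w_j|\le\sum_j|\beta_j|$. Since $n\ge3m$, we get $\sum_j|w_j|\le9^{\ell+1}/n$. Therefore
$$A(f,\mu)\ge r^{-2}\,9^{-\ell-1}\ge r^{-2}\,9^{-1-8n/(rm)},$$
and the claim follows from $8\log9<18$. $\triangle$

For the converse we need to bound how quickly a rule can react to a new layer. The next lemma lies between Markov's inequality and Lorentz's inequality for polynomials with positive coefficients [9]. A refinement of Markov's inequality for bounded coefficients plays a similar role in [13].

**Lemma 4.2** *Let $R(x)$ be a polynomial of the form (3), with $|R|\le G$ on $[0,1]$ for some $G>0$. Put*
$$\Lambda=\max\Big\{1,\log\Big(1+\frac2{rG}\Big)\Big\},\qquad K=\min\{2m^2,\,15m\Lambda\}.$$
*Then $|R'(0)|\le KG$.*

**Proof:** The bound $2m^2G$ is Markov's inequality on $[0,1]$.

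For the other bound, consider the entire function $\Phi(\theta)=R(\sin^2(\theta/2))$, which is bounded by $G$ on the real line. If $y=\operatorname{Im}\theta$, then
$$|\sin^2(\theta/2)|+|\cos^2(\theta/2)|=\cosh y .$$
The coefficients $d_j+1/r$ of $R+1/r$ are nonnegative. With $x'=|\sin^2(\theta/2)|/\cosh y\in[0,1]$, the triangle inequality therefore gives
$$|\Phi(\theta)+1/r|\le(R(x')+1/r)\cosh^my .$$
Consequently $|\Phi(\theta)|\le(G+2/r)\cosh^m y\le Ge^{\Lambda+my^2/2}$.

Let $y_0=\sqrt{2\Lambda/m}$. The three-lines theorem gives $|\Phi(\theta)|\le Ge^{2\Lambda|y|/y_0}$ for $|y|\le y_0$. Thus $|\Phi|\le e^2G$ on the disc of radius $y_0/\Lambda$ about $0$, and Cauchy's estimate gives $|\Phi''(0)|\le e^2m\Lambda G$. Finally, $R'(0)=2\Phi''(0)$ and $2e^2<15$. $\triangle$

**Proposition 4.3**

*(i) If $n\ge10rm^2$, then $\Delta(m,n,r)=0$.*

*(ii) If $n\ge75rm$, then $\Delta(m,n,r)\le\dfrac1{r^2}\exp\Big(-\dfrac n{75rm}\Big)$.*

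*(iii) If $n\ge83rm$, every rule that respects unanimity has negative advantage for some $P$.*

**Proof:** By Lemma 3.1 it suffices to consider a rank rule $f$. Let
$$G=\sup_{a,\mu}|h_a(\mu)|.$$
For the profile in which every vote is $a$, the advantage equals $h_a$. So a rule with $G=0$ has no positive worst-case advantage and does not respect unanimity. Assume $G>0$, and define $\Lambda$ and $K$ as in Lemma 4.2.

The lemma applies to (3) for all $a$, $\nu$ and $\mu$. Together with $S_s^\nu S_{s'}^\nu=S_{s+s'}^\nu$, it gives
$$|h_a(S_s^\nu\mu)-h_a(\mu)|\le sKG. \tag{10}$$
It also gives $m|k_a(\mu)-h_a(\mu)|\le KG$. By (2), therefore,
$$A(f,\mu)\le Eh_{D_n}(\mu^T)+KG/n. \tag{11}$$

We claim that
$$n\ge5rK\quad\Longrightarrow\quad\inf_\mu A(f,\mu)<0. \tag{12}$$
The idea is to find a class that the rule announces too rarely, and to make it win through a layer too thin for the rule to notice.

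Choose a class $b$ and a profile $\mu$ with $|h_b(\mu)|\ge0.99G$. Let $\mu'=S^\nu_{2r/n}\mu$, with $\nu$ uniform on the classes. By (10), $|h_b(\mu')|\ge0.59G$. Since the $h_a(\mu')$ sum to zero, some class $a$ has $h_a(\mu')\le-0.59G/r$. Put $\mu''=S^a_{1/n}\mu'$. Under $\mu''$, the expectation in (11) splits into three parts.

- With probability $1-e^{-1}$, the depth $T$ lies in the top layer. Then $D_n=a$, and (10) gives $h_a((\mu'')^T)\le-0.39G/r$.
- If $T$ lies in the uniform layer, then $D_n$ is uniform given $T$. This part contributes zero.
- With probability $e^{-1-2r}$, the depth $T$ misses both layers. This part contributes at most $e^{-1-2r}G\le0.014G/r$.

Since $KG/n\le0.2G/r$, we obtain
$$A(f,\mu'')\le\frac Gr\big[-0.39(1-e^{-1})+0.014+0.2\big]<0,$$
which proves (12).

(i) This follows from (12) and $K\le2m^2$.

(ii) Put $\Lambda_0=n/(75rm)\ge1$, and suppose that $\inf_\mu A(f,\mu)>0$. By (12) we have $\Lambda>\Lambda_0$, and hence $G=2/(r(e^\Lambda-1))$.

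Apply (11) to the profile that is uniform at every depth, for which the expectation vanishes. Since $t/(e^t-1)$ is decreasing,
$$\inf_\mu A(f,\mu)\le\frac{30m}{nr}\cdot\frac\Lambda{e^\Lambda-1}\le\frac2{5r^2(e^{\Lambda_0}-1)}\le\frac{e^{-\Lambda_0}}{r^2}.$$

(iii) Unanimity gives $G\ge1-1/r$, so $\Lambda\le\log3$. Then $5rK\le75rm\log3<83rm$, and (12) applies. $\triangle$

Let $H(m,r)$ be the largest $n$ with $\Delta(m,n,r)>0$. So far we know that it has order $rm^2$. We now show that, with many classes, no rule improves on the constant attained by (4).

**Proposition 4.4** *For every fixed $m\ge1$,*
$$\lim_{r\to\infty}\frac{H(m,r)}r=\Big\lfloor\frac{(m+1)^2}4\Big\rfloor .$$

We use the following inequality of Lukács [10]. If a polynomial $\psi$ of degree at most $m-1$ is nonnegative on $[0,L]$, then
$$\psi(0)\le\frac{Q_m}L\int_0^L\psi. \tag{13}$$

**Proof:** Proposition 4.1(i) gives $\liminf H(m,r)/r\ge Q_m$. Suppose, for a contradiction, that $\Delta(m,n,r)>0$ along a sequence with $r\to\infty$ and $r/n\to\rho<1/Q_m$.

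*Step 1: a limiting rule.* Choose rank rules with positive worst-case advantage. Averaging over all renamings of the classes preserves this property, so we may assume that the rules treat the classes symmetrically.

For a word $z$, let $\pi(z)$ be the partition of $\{1,\dots,m\}$ into blocks of equal letters. By symmetry there are numbers $c(\pi,B)$, not all zero, such that
$$\varphi_a(z)=\begin{cases}c(\pi(z),B)&\text{if $a$ occupies the block $B$,}\\[4pt] -\dfrac{\sum_{B\in\pi(z)}c(\pi(z),B)}{r-|\pi(z)|}&\text{if $a$ does not occur in $z$.}\end{cases} \tag{14}$$
The quantities $A$, $h_a$ and $k_a$ are linear in $\varphi$, and from now on we use only (2) and the sign of $A$. We may thus rescale so that $\max|c|=1$. Then $|\varphi_a|\le1$ for large $r$. Along a subsequence $c\to c^*$, with $\max|c^*|=1$.

*Step 2: two inequalities.* A *step profile* divides $(0,1)$ into finitely many cells and gives each cell a single class. It is a valid profile for all large $r$. For such a $\mu$, let $B(b)$ be the block occupied by $b$ in $W_m$, and define
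$$\eta_b(\mu)=E_\mu\big[c^*(\pi(W_m),B(b));\ b\text{ occurs in }W_m\big],\qquad \sigma(\mu)=\sum_b\eta_b(\mu),$$
$$\kappa(\mu)=E_\mu\, c^*(\pi(*W_{m-1}),\{1\}),$$
where $*$ is a new letter. We claim that
$$\eta_b(\mu)\ge0\qquad\text{and}\qquad\sigma(\mu)\le\rho m\,\kappa(\mu). \tag{15}$$

Add to $\mu$ a layer with $s=n^{-1/2}$. The depth $T$ misses it with probability $e^{-\sqrt n}=o(1/r)$. Under any layer at most this thick, a sample of $m$ classifiers meets the layer with probability at most $ms=o(1)$.

If the layer carries the class $b$, then (2) and (14) give $A\to\eta_b(\mu)$. This proves the first inequality.

Next let the layer be uniform on the $r-O(1)$ classes not used by $\mu$, and let $a$ be one of them. Under $S^\nu_{s'}\mu$ with $s'\le s$, the letter $a$ occurs in $W_m$ with probability $O(s/r)=o(1/r)$. So (14) gives, uniformly in $a$ and $s'$,
$$h_a(S^\nu_{s'}\mu)=-\frac{\sigma(\mu)+o(1)}r,\qquad k_a(S^\nu_{s'}\mu)=\kappa(\mu)+o(1).$$
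By (2), $rA\to-\sigma(\mu)+\rho m\kappa(\mu)$. This proves the second inequality.

*Step 3: $\sigma$ vanishes.* Fix a step profile $\mu$ and $0<\delta<1-\rho Q_m$. Let $\mu^{(J)}$ begin with $J$ cells of length $(1-\delta)/J$, carrying distinct classes not used by $\mu$, and end with a copy of $\mu$ compressed to length $\delta$. The probability that two of $m$ depths share one of the first $J$ cells is $O(1/J)$.

Write $*^j$ for a word of $j$ distinct new letters. As $J\to\infty$, $\sigma(\mu^{(J)})$ tends to
$$\Sigma(\delta)=\sum_{j=0}^m\binom mj(1-\delta)^j\delta^{m-j}\,E_\mu\sum_Bc^*(\pi(*^jW_{m-j}),B).$$
This is a polynomial in $\delta$, and $\Sigma(1)=\sigma(\mu)$. Define also
$$\psi(u)=\sum_{i+j+l=m-1}\frac{m!}{i!\,j!\,l!}\,u^i(1-\delta-u)^j\delta^l\,E_\mu\, c^*\big(\pi(*^{i+1+j}W_l),\{i+1\}\big).$$
It has degree at most $m-1$ in $u$, and $m\kappa(\mu^{(J)})\to\psi(0)$.

Let $b$ be the class of the cell containing a point $u\in(0,1-\delta)$. Two or more depths fall in that cell with probability $O(J^{-2})$. Conditioning on exactly one doing so gives, uniformly in $u$,
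$$\eta_b(\mu^{(J)})=\frac{1-\delta}J\,\psi(u)+O(J^{-2}).$$
The first inequality in (15) now shows that $\psi\ge0$ on $[0,1-\delta]$. Summing over the classes, it also shows that $\int_0^{1-\delta}\psi\le\Sigma(\delta)$. The second inequality in (15), followed by (13), gives
$$0\le\Sigma(\delta)\le\rho\,\psi(0)\le\frac{\rho Q_m}{1-\delta}\,\Sigma(\delta).$$
Since $\rho Q_m<1-\delta$, we have $\Sigma(\delta)=0$. This holds on an interval of values of $\delta$, so $\Sigma$ vanishes identically and $\sigma(\mu)=0$.

*Step 4: the contradiction.* By Step 3 and (15), $\eta_b(\mu)=0$ for every class and every step profile. Given a word $z$ containing $b$, take $m$ cells of lengths $x_1,\dots,x_m$ carrying $z_1,\dots,z_m$.

Then $\eta_b$ is a homogeneous polynomial of degree $m$ in the lengths. It vanishes on the simplex, and hence identically. Its coefficient of $x_1\cdots x_m$ is $m!\,c^*(\pi(z),B)$, where $B$ is the block occupied by $b$ in $z$. Thus $c^*=0$, contrary to $\max|c^*|=1$. $\triangle$

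We can now answer the questions of section 2. By Propositions 4.1(i) and 4.3(i), the least $m$ with $\Delta(m,n,r)>0$ satisfies
$$\sqrt{\frac n{10r}}<m\le\Big\lceil2\sqrt{\frac n{r-1}}\,\Big\rceil .$$
For $75rm\le n\le rm^2/16$, we have
$$\tfrac19\,e^{-18n/(rm)}\le r^2\Delta(m,n,r)\le e^{-n/(75rm)}.$$
Rules that respect unanimity can beat the guess for every law when $n<rm$, and cannot when $n\ge83rm$.

These bounds also measure the value of the quantile used in [2]. Suppose that we are given $p_n$ with $1-F(p_n)=x=1/(4n)$. Announce the vote of the first of the $m$ classifiers whose confidence exceeds $p_n$, and guess uniformly if there is none.

This procedure is right whenever exactly one of the $n$ classifiers exceeds $p_n$ and that classifier is among the first $m$. Its advantage is therefore at least
$$mx(1-x)^{n-1}+\frac{(1-x)^m-1}r\ge\frac{3mx}4-\frac{mx}2=\frac m{16n} \tag{16}$$
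for all $n\ge m$. Knowing one quantile thus replaces an exponentially small or zero advantage by one of order at least $m/n$. Estimating $p_n$ from the same $m$ outputs cannot achieve this, because the resulting procedure is a rule and Proposition 4.3 applies to it.

## 5 Numerical illustration

We take $r=17$ and $n=200$, the sizes used in the experiments of [2], and allow $m=6$ classifiers. The figures come from the formulas above and involve no simulation. Table 1 lists the coefficients for $\ell=2$.

Table 1: Coefficients of the rule (4) for $m=6$, $n=200$ and $\ell=2$

| Rank $j+1$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\beta_j$ | 9 | −10.8 | 9.9 | −5.4 | 1.8 | 0 |
| $200\,w_j$ | 9.569 | −11.286 | 10.186 | −5.501 | 1.818 | 0 |

Three procedures can be compared.

- **The rule (4).** Here $16w_0>0.7655$ and $\int_0^1\chi=0.75$. By (6), the advantage exceeds $8\cdot10^{-6}$ for every law.
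- **The maximum rule on six classifiers.** Let the vote be uniform on 16 classes at depths below $x=0.03$, and equal to the remaining class elsewhere. Then
$$P(D_6=D_{200})=(1-x)^{200}+\frac{1-(1-x)^6}{16}+\frac{15}{16}\cdot\frac6{200}\big(1-(1-x)^{200}\big)\approx0.041,$$
which is less than $1/17\approx0.059$.
- **The procedure with a known quantile.** By (16), its advantage exceeds $1.8\cdot10^{-3}$.

## 6 Conclusion

For i.i.d. classifiers with an unknown law and continuously distributed confidence, we have shown that:

- order $\sqrt{n/r}$ classifiers are necessary and sufficient to predict the decision of the maximum rule better than chance in the worst case;
- for fixed $m$ and $r\to\infty$, the largest ensemble that can be so predicted has size $(1+o(1))\,r\lfloor(m+1)^2/4\rfloor$;
- for $75rm\le n\le rm^2/16$, the best advantage is positive but exponentially small in $n/(rm)$.

Since its advantage is so small, the rule (4) marks the limit of what is possible and is not a practical substitute for the ensemble. We have not optimized the constants $10$, $18$, $75$ and $83$. The exact exponential rate, and the exact threshold constant for fixed $r$, remain open.

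## References

[1] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

[2] H. Ferreira and L.A. Alexandre. How to choose the number of classifiers to combine in an ensemble using the maximum combining rule. Universidade da Beira Interior.

[3] I.J. Good and G.H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63, 1956.

[4] D. Hernández-Lobato, G. Martínez-Muñoz, and A. Suárez. How large should ensembles of classifiers be? *Pattern Recognition*, 46(5):1323–1336, 2013.

[5] J. Kalman and A. Moscovich. Optimized sequential testing for binary ensemble classifiers. arXiv:2606.15237, 2026.

[6] J. Kittler, M. Hatef, R. Duin, and J. Matas. On combining classifiers. *IEEE Trans. PAMI*, 20(3):226–239, 1998.

[7] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4):349–365, 1990.

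[8] M.E. Lopes. Estimating a sharp convergence bound for randomized ensembles. arXiv:1303.0727, 2013.

[9] G.G. Lorentz. The degree of approximation by polynomials with positive coefficients. *Mathematische Annalen*, 151:239–251, 1963.

[10] F. Lukács. Verschärfung des ersten Mittelwertsatzes der Integralrechnung für rationale Polynome. *Mathematische Zeitschrift*, 2:295–305, 1918.

[11] S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32(4):938–949, 1985.

[12] A. Orlitsky, A.T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113(47):13283–13288, 2016.

[13] R. Servedio, L.-Y. Tan, and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In *Proceedings of the 25th Conference on Learning Theory*, 2012.

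[14] T. Yano, Y. Ishibashi, and M. Oyamada. Tail competition explains scaling in best-of-N sampling for verifiable problems. arXiv:2610.19362, 2026.

[15] Z. Zhang and A.A. Amini. Two sample sizes in test-time LLM ensembling: buffered ERM and minimax theory. arXiv:2610.21363, 2026.
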